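# Learning Dense Neuronal Connectivity in a Saturated Poisson GLM: The $C^{1-1/q}$ Law for Recording Length

Claude

*Autonomous unpublished manuscript*

Guarantees for learning the connections among $C$ neurons from a short recording usually rest on sparsity. This article determines how long the recording must be when sparsity is dropped. The model is the Poisson generalized linear model (GLM) with a fixed history window, in which past counts are capped at a known level. Consider stationary, fully recorded networks with bounded mean log-rates, whose coupling matrices have spectral norm below a small constant. We prove that the number of time bins needed to estimate every lag-$q$ interaction to a small fixed accuracy is $C^{1-1/q}$, up to a factor $\log^2C$. All weights of a dense asymmetric network can thus be learned from polynomially fewer bins than there are neurons. The upper bound extends to any bounded spectral norm under a moment bound on the rates, a Poincaré inequality and rapid mixing. At lag one, order $\log C$ bins suffice without stationarity or mixing and with any number of unrecorded neurons, provided the individual weights and the mean squared log-rates are bounded. The estimators are explicit, but their constants grow very quickly with the required accuracy.

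KEY WORDS: Conditional intensity; Dense network; Instrumental variable; Minimax lower bound; Spike train data.

## 1. INTRODUCTION

An experimenter who records $C$ neurons for $n$ time bins wants to know which of them act directly on which others. Cortical wiring consists of a few strong connections among many weak ones (Song et al. 2005), and this creates three difficulties when $n<C$. First, weights of order $C^{-1/2}$ cannot be detected individually. Second, together they can supply a constant share of a neuron's input. Third, their joint action can imitate or cancel a strong connection, through common input or through indirect paths. It is therefore not evident that even the strong connections can be found.

### 1.1 Existing Work

Zhang et al. (2016) fitted a log-linear Poisson model with a sparse group penalty, arguing that few of the possible connections are significant. They proved $L_2$ consistency when $C^4/n\to0$, assuming bounded counts and a bounded $L_1$ norm of each neuron's parameters. Under sparsity, Hall, Raskutti, and Willett (2016) and Mark, Raskutti, and Willett (2018) obtained bounds that depend logarithmically on $C$. The latter authors cap the past counts, as we do. Linkerhägner et al. (2026) showed that time of order $\log C$ is necessary and sufficient for sparse, weakly coupled Hawkes networks.

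For dense dynamics, the closest results concern linear systems. Bento, Ibrahimi, and Montanari (2011) showed that recovering the signs of weights of order $C^{-1/2}$ takes time at least of order $C$. Vu, Lokhov, and Vuffray (2025) obtained entrywise recovery from $O(\log C)$ observations when the coupling is symmetric, and left asymmetric coupling open. For spiking networks, Brinkman et al. (2018) described how omitted neurons distort the measured couplings.

With independent observations, one coefficient of a dense regression can be estimated when a row of the precision matrix is sparse (Bradic, Fan, and Zhu 2022). Chen, Liu, and Mukherjee (2024) treated GLMs of dimension proportional to $n$, mainly for Gaussian designs with known covariance. The nearest result to ours is due to Kong and Valiant (2018). They estimated the noise variance of a well-conditioned $d$-dimensional linear model to accuracy $\epsilon$ from $d^{1-\Theta(1/\log(1/\epsilon))}$ samples, and proved this optimal. Our variance calculation follows their observation that a product of $q$ moment matrices can be estimated from about $d^{1-1/q}$ samples.

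### 1.2 Motivation for This Work

In the result of Kong and Valiant the exponent tends to one as the accuracy improves, because inverting a covariance matrix requires polynomials of growing degree. Spike counts offer a way around the inversion. Once a count has reached the cap, further spikes have no effect on the network, but they still carry information about the input to the neuron. From them we build a function of the count that is almost uncorrelated with the whole past. This makes the estimating equations triangular in the lag, so that lag $q$ requires degree $q$ at every accuracy.

The contributions, all for the capped Poisson model, are the following.

- A transformed cross-correlogram recovers all lag-one weights from $O(\log C)$ bins. It tolerates unrecorded neurons and nonstationarity, given bounded weights and bounded mean squared log-rates.
- A peeling algorithm recovers all lag-$q$ weights from $O(C^{1-1/q}\log^2C)$ bins in stationary, fully recorded networks of small spectral norm and bounded mean log-rates.
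- In the same class, no method succeeds with $o(C^{1-1/q})$ bins. For $q\ge2$, even the sign of one prespecified connection of constant strength cannot be determined reliably.

Section 2 gives the model and the estimators, Section 3 states the results, and Section 4 discusses their limits. Notation, conditions and proofs are in the appendices.

## 2. METHODOLOGICAL DEVELOPMENT

### 2.1 Background of the Saturated Model

Let $N_c(k)$ be the number of spikes of neuron $c$ in bin $k$, observed for $k=1,\dots,n$. Given the past $\mathcal F_{k-1}$, the counts $N_1(k),\dots,N_C(k)$ are independent Poisson variables with log-intensities

$$\eta_c(k)=V_c(k)+\sum_{q=1}^Q\sum_{i=1}^C\gamma_{c,i;q}Z_i(k-q),\qquad Z_i(k)=\min\{N_i(k),B\}.\tag{2.1}$$

The window $Q$ and the integer cap $B\ge1$ are fixed and known. The term $V_c(k)$ is $\mathcal F_{k-1}$-measurable and need not be observed. It contains the baseline and any external input. Write $W_q=(\gamma_{c,i;q})_{c,i}$, with the autoregressive parameters on the diagonal.

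Model (2.1) is that of Zhang et al. (2016) with the bound placed on the regressors, since a Poisson response cannot itself be bounded. For $B=1$, a regressor records whether the neuron fired in the bin.

### 2.2 Proposed Transformed Correlogram

If $N$ is Poisson with mean $\lambda$, then $(1-u)^N$ is unbiased for $e^{-u\lambda}$, but it is unbounded when $u>2$. We use a bounded version, which is essentially the Euler smoothing of Efron and Thisted (1976). Fix an integer $a\ge2$ and put $J=a^2$. For $0<u\le1$ let $h_u(y)=(1-u)^y$. For $1<u\le a$ let $h_u(0)=1$ and

$$h_u(y)=\frac{(-1)^y}{u}\sum_{j=0}^{J-1}\binom jy\Big(1-\frac1u\Big)^j,\qquad y\ge1.$$

Define

$$f(y)=\int_{1/a}^a\{e^{-u}-h_u(y)\}\frac{du}u,\qquad \psi(y)=-\binom y{B-1}h_a(y-B+1),\tag{2.2}$$

with $\psi(y)=0$ for $y<B-1$.

For large $a$, Lemma 1 in Appendix B gives $Ef(N)\approx\log\lambda$ and $E\psi(N)\approx0$. On the other hand,

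$$\psi(y)\{\min(y,B)-B\}=1\{y=B-1\}.\tag{2.3}$$

Thus $f$ linearizes the model, and $\psi(N_i(k))$ is an approximate instrument for $Z_i(k)$ that requires no knowledge of the inputs to neuron $i$. Using a proxy with a known law to remove confounding is an idea found in Kuroki and Pearl (2014). Here the proxy is the excess count.

The lag-one estimator is

$$\tilde\gamma_{c,i;1}=\frac{\sum_{k<n}\psi(N_i(k))\,f(N_c(k+1))}{\sum_{k<n}1\{N_i(k)=B-1\}}.\tag{2.4}$$

An estimate with a vanishing denominator is set to zero.

### 2.3 Proposed Peeling Algorithm

At longer lags the instrument also picks up indirect paths, which we remove one lag at a time. Suppose that the $V_c$ are constants. Then $X(k)=(Z(k-1),\dots,Z(k-Q))$ is an ergodic finite Markov chain. Let $t_{\rm mix}$ be a number of steps that brings it within total variation $C^{-4}$ of stationarity from every state.

Cut the recording into windows $(N(k-Q),\dots,N(k))$, separated by $t_{\rm mix}$ unused bins. Let $R=\lceil40\log C\rceil$ and let $m$ be an integer. To estimate $W_1,\dots,W_q$, carry out the following steps, with fresh windows each time.

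1. From $mR$ windows, estimate $\Pi=\mathrm{diag}\{P(N_i(k)=B-1)\}$ by the empirical frequencies $\hat\Pi$.
2. For $p=1,\dots,q$, take $m$ pairs of windows. For each $c$, estimate $w_p=(\gamma_{c,i;p})_{i\le C}$ by
$$\hat w_p=\hat\Pi^{-1}\frac1{2m}\sum_{\rm pairs}\Delta\big[\psi(N(k-p))\big]\;\Delta\Big[f(N_c(k))-\sum_{l<p}\hat w_l^TZ(k-l)\Big],\tag{2.5}$$
where $\Delta$ is the difference between the two windows of a pair.
3. Run step 2 a total of $R$ times, and let $\hat W_p$ be the entrywise median.

The tuning parameters $a$ and $m$ are specified in the proof of Theorem 2. Once $f$ and $\psi$ are evaluated, the algorithm takes $O(nC^2)$ operations.

## 3. THEORETICAL PROPERTIES

Conditions A1–A3 in Appendix B involve a constant $K_0$. Condition A1 bounds each lag-one weight. It also asks that $V(k+1)$ not respond to the recorded spikes of bin $k$. This allows exogenous covariates, drifting baselines, and input from any number of unrecorded neurons that follow the same model. Let

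$$\mathcal E=\Big\{\max_c\frac1n\sum_{k=1}^n\eta_c(k)^2\le K_0\Big\}.$$

**Theorem 1.** Assume Condition A1. For every $\epsilon>0$ there are $a$ and $A$, depending only on $(\epsilon,B,K_0)$, such that

$$P\Big(\mathcal E\cap\Big\{\max_{c,i}|\tilde\gamma_{c,i;1}-\gamma_{c,i;1}|>\epsilon\Big\}\Big)\le5C^2e^{-n/A}.$$

Condition A2 describes a stationary, fully recorded network with bounded spectral norms and bounded moments of the rates and their inverses. Condition A3 is a dimension-free Poincaré inequality, which excludes dominant collective fluctuations. Neither condition requires sparse or small couplings.

**Theorem 2.** Assume Conditions A2 and A3, and fix $q\le Q$ and $\epsilon\in(0,1)$. There are a constant $A=A(B,Q,K_0)$ and a choice of $(a,m)$ such that, for all large $C$, if

$$n\ge e^{A/\epsilon^2}\,t_{\rm mix}\,C^{1-1/q}\log C,$$

then $\max_{p\le q}\|\hat W_p-W_p\|_{\max}\le\epsilon$ with probability at least $1-1/C$.

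On this event, thresholding at $2\epsilon$ keeps every weight larger than $3\epsilon$ in absolute value, with its correct sign, and removes every weight of size at most $\epsilon$.

The conditions can be checked from the parameters. Let $\mathcal N_C(\rho,b)$ be the class of stationary networks (2.1) with constant $V_c$ and

$$\sum_{q=1}^Q\|W_q\|\le\rho,\qquad\max_c|E\eta_c(k)-b|\le1.$$

This class contains recurrent asymmetric networks in which every weight is nonzero and the rows have $L_1$ norm of order $\sqrt C$.

**Proposition 1.** There are $\rho_0=\rho_0(B)>0$ and $K_0=K_0(B,b)$ such that every network in $\mathcal N_C(\rho_0,b)$ satisfies Conditions A1–A3 and $P(\mathcal E^c)\le Ce^{-n}$. One may take $t_{\rm mix}=O(\log C)$ throughout the class.

The next result shows that the exponent in Theorem 2 cannot be improved.

**Theorem 3.** Fix $B$, $Q$, $b$ and $\rho>0$. There is $\epsilon_0>0$ such that

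$$\liminf_{C\to\infty}\ \inf_{\hat W_q}\ \sup_{\mathcal N_C(\rho,b)}P\big(\|\hat W_q-W_q\|_{\max}>\epsilon_0\big)\ge\frac13$$

in each of the following cases:

1. $q=1$ and $n=o(\log C)$;
2. $2\le q\le Q$ and $n=o(C^{1-1/q})$;
3. $q=1$, $B=1$, $Q\ge2$, $n=o(\sqrt C)$, and the estimator sees only the indicators $Z_i(k)$.

Let $n_q(\epsilon)$ be the least $n$ at which some estimator attains $\|\hat W_q-W_q\|_{\max}\le\epsilon$ with probability at least $3/4$ throughout $\mathcal N_C(\rho,b)$. The preceding results combine as follows.

**Corollary 1.** Fix $B$, $Q$, $b$, $0<\rho\le\rho_0$ and $0<\epsilon\le\epsilon_0$. As $C\to\infty$,

$$n_1(\epsilon)\asymp\log C,\qquad C^{1-1/q}\lesssim n_q(\epsilon)\lesssim C^{1-1/q}\log^2C\quad(2\le q\le Q).$$

Theorem 3 has two further consequences. Case 2 applies with $n$ fixed, and its proof concerns a single pair of neurons. Hence the tolerance of Theorem 1 to arbitrarily many unrecorded neurons cannot extend to lag two. Case 3 shows that the counts above the cap are essential: for $B=1$ and $Q\ge2$, discarding them raises the cost of lag one from order $\log C$ to at least order $\sqrt C$.

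The networks used for case 2 have a direct weight equal to a product of $q$ large random factors, each of which the data probe only on a subspace of dimension about $n$. The construction recalls the $k$-fold Forrelation problem, where the same exponent occurs (Bansal and Sinha 2021). Our proof uses Gaussian conditioning, as in Bolthausen (2014), together with a coupling.

## 4. DISCUSSION

In the class of Corollary 1, sparsity is not needed to locate the significant connections with $n\ll C$. The cost of dropping it is set by the history window. Up to logarithms, successive lags require $1,\ C^{1/2},\ C^{2/3},\dots$ bins, and the whole network requires $C^{1-1/Q}$.

These are statements about the dependence on $C$, and we make no claim about performance at present sample sizes. The constant in Theorem 2 is exponential in $\epsilon^{-2}$, and the one obtained for Theorem 1 is doubly exponential in $\epsilon^{-1}$. The upper bounds use both the conditional Poisson law and the known hard cap, so they do not cover uncapped or smoothly saturated regressors. We have verified Condition A3 only for small spectral norm. Finding the exponents for other saturations and removing the factor $\log^2C$ remain open.

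## Appendix A: List of Notations and Symbols

- $|\cdot|$ is the Euclidean norm, $\|\cdot\|$ the spectral norm, $\|\cdot\|_{\max}$ the largest absolute entry, and $\|\cdot\|_p$ the $L^p$ norm of a random variable.
- Scalar functions act on vectors coordinatewise.
- $\circ$ is the entrywise product. It satisfies $\|H\circ H'\|\le\|H\|\|H'\|$ and preserves positive semidefiniteness.
- For a function $F$ of variables in $\{0,\dots,B\}$, $D_{j,y}F$ is the change in $F$ when variable $j$ is reset to $y$, and $|\nabla F|^2=\sum_{j,y}(D_{j,y}F)^2$. The symbol $\nabla_s$ restricts $j$ to the coordinates of $Z(s)$.
- For $N$ Poisson with mean $\lambda=e^\eta$, we put $\pi(\eta)=P(N=B-1)$, $\bar\psi(\eta)=E\psi(N)$, $\bar f(\eta)=Ef(N)$ and $r(\eta)=\bar f(\eta)-\eta$.
- $K$ and $\kappa$ are positive constants that may change from line to line. They may depend on $B,Q,K_0,b$, but never on $a,n,C$. In Lemma 1 and Theorem 1 they depend only on $B$ and $K_0$.

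## Appendix B: Proofs of Results in Section 3

**Conditions.**

- A1. $\|W_1\|_{\max}\le K_0$, and $V(k+1)$ is conditionally independent of $N(k)$ given $\mathcal F_{k-1}$.
- A2. The $V_c$ are constants, the process is stationary, $\sum_q\|W_q\|\le K_0$, and $\max_cEe^{2|\eta_c(k)|}\le K_0$.
- A3. $\mathrm{Var}\,F(X(k))\le K_0E|\nabla F(X(k))|^2$ for every $F:\{0,\dots,B\}^{CQ}\to\mathbb R$.

**Lemma 1.** We have $|f|+|\psi|\le e^{Ka^2}$ and, for all $\eta$,

$$|\bar\psi|+|\bar\psi'|+|\bar\psi''|\le K\min(1,e^{|\eta|}/a),\qquad|r|\le K\min(1+|\eta|,e^{|\eta|}/a).$$

Moreover, $|\bar\psi|\le\pi e^{\lambda/2}$.

*Proof.* The first claim holds because $|h_u|\le2^J$ and $h_a(y)=0$ for $y\ge J$.

The Laguerre polynomials satisfy $|L_j(\lambda)|\le e^{\lambda/2}$ for $\lambda\ge0$, $L_j'=-\sum_{i<j}L_i$, $L_j^{(y)}(0)=(-1)^y\binom jy$, and $(1-x)\sum_jx^jL_j(\lambda)=e^{-\lambda x/(1-x)}$ (Szegő 1975). For $1<u\le a$, put $x=1-1/u$ and

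$$\Lambda_u=x^J+(1-x)\sum_{j<J}x^jL_j.$$

Then $|\Lambda_u|\le e^{\lambda/2}$ and $h_u(y)=\Lambda_u^{(y)}(0)$. Summing the Poisson series gives $Eh_u(N)=e^{-\lambda}\Lambda_u(\lambda)$ and $\bar\psi=-\pi\Lambda_a(\lambda)$. This proves the last claim.

We have $x^J\le e^{-a}$ and $|L_j^{(l)}|\le j^le^{\lambda/2}$. Therefore $\Lambda_u(\lambda)-e^{-(u-1)\lambda}$ and its first two derivatives in $\lambda$ are bounded by $Ka^4e^{-a}e^{\lambda/2}\le Ka^{-2}e^{\lambda/2}$. It follows that $\bar\psi$ is within $Ka^{-2}$ of $-\lambda^{B-1}e^{-a\lambda}/(B-1)!$, and likewise for two derivatives in $\eta$. The latter function and these derivatives are bounded by $K\min\{1,1/(a\lambda)\}$, which gives the bound on $\bar\psi$.

Similarly, $\bar f$ is within $K/a$ of $\int_{1/a}^a(e^{-u}-e^{-u\lambda})\,du/u$. The integrand has constant sign, and its integral over $(0,\infty)$ is $\eta$. The omitted ranges therefore contribute at most $|\eta|$. They also contribute at most $|\lambda-1|/a+1/\{a\min(1,\lambda)\}\le2e^{|\eta|}/a$. ∎

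**Proof of Theorem 1.** Fix $(c,i)$, write $\gamma=\gamma_{c,i;1}$, and put

$$U_k=\eta_c(k+1)-\gamma\{Z_i(k)-B\},\qquad Y_k=\psi(N_i(k))f(N_c(k+1))-\gamma1\{N_i(k)=B-1\}.$$

Let $\mathcal G_k=\mathcal F_{k-1}\vee\sigma(U_k)$. By A1, the conditional law of $N_i(k)$ given $\mathcal G_k$ is still Poisson with log-mean $\eta_i(k)$.

If $N_i(k)=B-1$, then $\psi=-1$ and $\eta_c(k+1)=U_k-\gamma$. If $N_i(k)\ge B$, then $\eta_c(k+1)=U_k$. Otherwise $\psi=0$. With $\pi$ and $\bar\psi$ evaluated at $\eta_i(k)$,

$$E(Y_k\mid\mathcal G_k)=(\pi+\bar\psi)\bar f(U_k)-\pi\bar f(U_k-\gamma)-\gamma\pi=\pi\{r(U_k)-r(U_k-\gamma)\}+\bar\psi\,\bar f(U_k).$$

Now $\min(1,e^{|\eta|}/a)\le2(1+|\eta|)/\log a$ and $|U_k|\le|\eta_c(k+1)|+BK_0$. Lemma 1 therefore gives

$$|E(Y_k\mid\mathcal G_k)|\le K\{1+\eta_i(k)^2+\eta_c(k+1)^2\}/\log a.$$

On $\mathcal E$ these terms sum to at most $Kn/\log a$.

The variable $Y_k$ is bounded by $e^{Ka^2}$ and is $\mathcal G_{k+2}$-measurable. Apply Azuma's inequality separately to even and odd $k$. This gives $|\sum_kY_k|\le Kn/\log a$ on $\mathcal E$, outside an event of probability $4e^{-n/A}$, where $A$ depends on $a$.

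We may assume $n\ge4$. On $\mathcal E$, at least $n/2$ of the bins $k<n$ have $\eta_i(k)^2\le4K_0$, and $\pi$ is bounded below on these bins. By Azuma's inequality the denominator of (2.4) is at least $\kappa n$, outside an event of probability $e^{-n/A}$. Hence $|\tilde\gamma_{c,i;1}-\gamma|\le K/\log a$. Take $\log a\ge K/\epsilon$ and sum the probabilities over $(c,i)$. ∎

**Proof of Theorem 2.**

*Step 1: moment bounds.* Let $W=[W_1,\dots,W_Q]$, and regard $F=v^T\bar\psi(\eta(k))$ as a function of $X(k)$. Put $\omega_i=\min(1,e^{|\eta_i(k)|}/a)$. Resetting one variable moves each $\eta_i$ by at most $BK_0$. Taylor's formula and Lemma 1 give

$$|D_{j,y}F|\le B\Big|\sum_iv_i\bar\psi'(\eta_i)W_{ij}\Big|+K\sum_i|v_i|\omega_iW_{ij}^2.$$

Since $\|W\|+\|W\circ W\|\le K$, we obtain $|\nabla F|^2\le K\sum_iv_i^2\omega_i^2$. A linear function $v^TX(k)$ has gradient at most $K|v|$. Conditions A2 and A3 now yield

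$$\|\mathrm{Cov}\,\bar\psi(\eta(k))\|\le K/a^2,\qquad\|\mathrm{Cov}\,X(k)\|\le K.\tag{B.1}$$

If $F$ is centered and $|\nabla F|\le1$, then $|\nabla F^2|\le2|F|+1$, and A3 gives $EF^4\le K$. In addition, $\psi(N(k))-\bar\psi(\eta(k))$ has conditionally independent, centered, bounded coordinates. Hence, for unit vectors $v$,

$$\|v^T(X-EX)\|_4\le K,\qquad\|v^T\{\psi(N)-E\psi(N)\}\|_4\le e^{Ka^2}.\tag{B.2}$$

We also need a bound that does not grow with $a$. Let $\tilde\psi_i(k)$ be the conditional mean of $\psi(N_i(k))$ given the whole path of $Z$. The dynamics depend on the counts only through $Z$, so

$$\tilde\psi_i=-1\{Z_i=B-1\}+1\{Z_i=B\}\frac{\pi+\bar\psi}{P(N_i\ge B\mid\mathcal F_{k-1})}.$$

For $\lambda\le1$, we have $|\pi+\bar\psi|\le3\pi$, and the denominator is at least $\pi\lambda/B$. For $\lambda>1$ the fraction is bounded. Thus $E(\tilde\psi_i^2\mid\mathcal F_{k-1})\le Ke^{|\eta_i|}$. The $\tilde\psi_i$ are conditionally independent with means $\bar\psi(\eta_i)$, so A2 and (B.1) give

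$$\|\mathrm{Cov}\,\tilde\psi(k)\|\le K.\tag{B.3}$$

*Step 2: the equations are nearly triangular.* Let $H_{p,l}=\mathrm{Cov}\{\psi(N(k-p)),Z(k-l)\}$. Replacing $\psi$ by $\tilde\psi$ does not change this matrix, so $\|H_{p,l}\|\le K$ by (B.1) and (B.3).

For $l>p$, conditioning on $\mathcal F_{k-p-1}$ replaces $\psi$ by $\bar\psi$, so $\|H_{p,l}\|\le K/a$. For $l=p$, identity (2.3) gives

$$H_{p,p}=\Pi+\mathrm{diag}\big[E\{\bar\psi(\eta_i)(B-Z_i)\}\big]+\mathrm{Cov}\{\bar\psi(\eta),Z\},$$

with all variables taken in the same bin. Hence $\|H_{p,p}-\Pi\|\le K/a$.

Next, $E\{f(N_c(k))\mid\mathcal F_{k-1}\}=\eta_c(k)+r(\eta_c(k))$. The last term is a function of $Z$ with $L^2$ norm at most $K/a$. Using (B.3) again and $|w_l|\le K_0$, we obtain

$$\mathrm{Cov}\{\psi(N(k-p)),f(N_c(k))\}=\Pi w_p+\sum_{l<p}H_{p,l}w_l+d_p,\qquad|d_p|\le K/a.\tag{B.4}$$

*Step 3: sampling error.* Suppose first that the windows are independent and that $m\ge a^2$. By A2 and Markov's inequality, $\Pi\succeq\kappa I$. By Hoeffding's inequality, $\|\hat\Pi-\Pi\|\le1/a$ outside an event of probability $2Ce^{-2R}$. Condition on such a $\hat\Pi$, with $a\ge2/\kappa$, so that $\|\hat\Pi^{-1}\|\le K$.

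By (2.5) and (B.4), the errors $\delta_p=\hat w_p-w_p$ satisfy

$$\delta_p=\hat\Pi^{-1}\Big\{d_p+(\Pi-\hat\Pi)w_p-\sum_{l<p}H_{p,l}\delta_l+\nu_p\Big\},\tag{B.5}$$

where $\nu_p$ has mean zero given the earlier stages. By (B.2) and the Cauchy–Schwarz inequality, its conditional covariance has norm at most

$$\frac Mm\Big(1+\sum_{l<p}|\delta_l|^2\Big),\qquad M=e^{Ka^2}.$$

Taking traces and using induction gives $E|\delta_p|^2\le K(1+MC/m)^p$. Consequently,

$$\|E\nu_p\nu_p^T\|\le K\frac Mm\Big(1+\frac{MC}m\Big)^{p-1}.$$

For $m=\lceil Ma^2C^{1-1/q}\rceil$, this is at most $K/a^2$ for all $p\le q$.

Solving the recursion (B.5) expresses $\delta_p$ as a vector of length at most $K/a$ plus $\sum_{l\le p}A_{p,l}\nu_l$. The matrices $A_{p,l}$ are nonrandom given $\hat\Pi$ and have norm at most $K$. Every coordinate of $\delta_p$ therefore has second moment at most $K/a^2$, although $|\delta_p|$ may be very large.

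Take $a=\lceil K/\epsilon\rceil$. Each coordinate then exceeds $\epsilon$ in absolute value with probability at most $1/4$. Its median over the runs does so with probability at most $e^{-R/8}\le C^{-5}$. There are at most $QC^2$ entries.

Finally, the algorithm uses $(2q+1)mR$ windows, which is at most $C^2$ for large $C$. By the Markov property, their joint law is within $C^{-2}$ of independence in total variation. They fit into $(2q+1)mR(t_{\rm mix}+Q+1)$ bins. Adding the error probabilities completes the proof. ∎

**Proof of Proposition 1.** In Steps 1 and 2, $K$ depends only on $B$. Let $E_t$ integrate out $Z(t)$ given the past, and put $\rho_q=\|W_q\|$, with $\rho_q=0$ for $q>Q$.

*Step 1: a gradient bound.* Let $F$ depend on finitely many $Z(s)$ with $s\le t$. We claim that for small $\rho_0$ and $s<t$,

$$|\nabla_sE_tF|\le(1+K\rho_{t-s})\big(E_t|\nabla_sF|^2\big)^{1/2}+K\rho_{t-s}\big(E_t|\nabla_tF|^2\big)^{1/2}.\tag{B.6}$$

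Let $\iota=(j,y)$ index the resets of $Z(s)$. Reset $\iota$ shifts $\eta_i(t)$ by an amount $H_{i\iota}$, where $\|H\|\le K\rho_{t-s}\le1/4$.

Let $p_\eta$ be the law of a capped Poisson count. We have $p_\eta(y)\ge\lambda^ye^{-\lambda}/y!$, and the first two derivatives of $p_\eta(y)$ in $\eta$ are bounded by $K(1+\lambda)^2\lambda^ye^{-\lambda}$. Since $2e^{-1/4}>1$, Taylor's formula gives, for $|h|\le1/4$,

$$p_{\eta+h}/p_\eta-1=h\phi_\eta+h^2\phi_{\eta,h},$$

with both functions bounded by $K$ in $L^2(p_\eta)$, uniformly in $\eta$.

Let $\Gamma_i$ be the Gram matrix in $L^2(p_{\eta_i})$ of the functions $p_{\eta_i+H_{i\iota}}/p_{\eta_i}-1$, and let $\Gamma=\sum_i\Gamma_i$. The expansion gives

$$\|\Gamma\|\le K(\|H\|^2+\|H\circ H\|^2)\le K\rho_{t-s}^2.$$

Let $\mathcal L_\iota$ be the likelihood ratio of $Z(t)$ under reset $\iota$. By conditional independence, the covariance matrix $\Sigma$ of these ratios has entries $\prod_i\{1+(\Gamma_i)_{\iota\iota'}\}-1$. Expanding the product shows that $\Sigma\preceq\sum_{l\ge1}\Gamma^{\circ l}/l!$, so $\|\Sigma\|\le K\rho_{t-s}^2$. Now

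$$D_\iota E_tF=E_t(\mathcal L_\iota D_\iota F)+E_t\{(\mathcal L_\iota-1)F\}.$$

The square of the first term is at most $(1+\|\Sigma\|)E_t(D_\iota F)^2$. The squares of the second terms sum to at most $\|\Sigma\|\mathrm{Var}_tF$, and $\mathrm{Var}_tF\le E_t|\nabla_tF|^2$ by the Efron–Stein inequality. This proves (B.6).

*Step 2: iteration.* Let $F_s=E(F\mid\mathcal F_s)$, which tends to $EF$ as $s\to-\infty$ by ergodicity. Let $x_s$ and $y_s$ be the norms of $|\nabla_sF_s|$ and $|\nabla_sF|$, taken both in $L^2$ or both in $L^\infty$. Iterate (B.6) along $F_{t-1}=E_tF_t$. If $K\rho_0\le1/4$, then

$$x_s\le2y_s+2K\sum_q\rho_qx_{s+q},\qquad\text{and hence}\qquad\sum_sx_s^2\le16\sum_sy_s^2.\tag{B.7}$$

In $L^2$, the Efron–Stein inequality gives $\mathrm{Var}F=\sum_sE(F_s-F_{s-1})^2\le\sum_sx_s^2$. This is A3.

A function of independent variables with $|\nabla F|\le x$ everywhere satisfies $P(|F-EF|>u)\le2e^{-u^2/(2x^2)}$ (Boucheron, Lugosi, and Massart 2013, Theorem 6.7). Apply this conditionally to each increment $F_s-F_{s-1}$. With $L^\infty$ norms in (B.7), we get $Ee^{F-EF}\le\exp(K\sum_sy_s^2)$.

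For $F=\sum_{k\le n}u_k\eta_c(k)$, Young's convolution inequality gives $\sum_sy_s^2\le K|u|^2$. Taking a single $u_k=\pm2$ proves the moment bound in A2. Averaging over $u\sim N(0,\kappa I_n)$, with $\kappa$ small, gives

$$E\exp\Big[\frac\kappa2\sum_{k\le n}\{\eta_c(k)-E\eta_c(k)\}^2\Big]\le2^{n}.$$

Markov's inequality then gives $P(\mathcal E^c)\le Ce^{-n}$ for large $K_0$. Condition A1 is immediate.

*Step 3: mixing.* Let $F\in[0,1]$ be a function of $X(k)$. In $L^\infty$ we have $y_s\le K\sqrt C$, and $y_s=0$ for $s<k-Q$. By (B.7), $x_s\le K\sqrt C\,2^{-(k-s)/Q}$. Since $|F_s-F_{s-1}|\le Cx_s$, the total variation distance after $t$ steps is at most $KC^{3/2}2^{-t/Q}$. ∎

**Proof of Theorem 3.**

*Case 1.* Take all baselines equal to $b$ and a single nonzero weight $\gamma_{1,i;1}=\min(\rho,1/B)$, where $i\in\{2,\dots,C\}$ is unknown. Each of these laws has Kullback–Leibler divergence at most $Kn$ from the empty network. Fano's inequality proves the claim.

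*Case 2, Step 1: construction.* Form $q$ layers of $D=\lfloor(C-1)/q\rfloor$ neurons and one target neuron $c$. The remaining neurons are isolated, with log-rate $b$. Wave $t$ consists of layer $\ell$ in bin $t+\ell$, for $\ell\le q$, and the target in bin $t+q+1$. The recording meets $n'=n+q$ waves.

Let $g(x)$ be the mean of a capped Poisson count with log-intensity $b+x$. Then $0<g'\le B$. Every derivative of $g$, and of the corresponding second moment, equals $\lambda e^{-\lambda}$ times a polynomial in $\lambda=e^{b+x}$, and so is $O(e^{-|x|})$.

Fix $\beta\in(0,1]$. The constants $K$ below do not depend on it. Put $\sigma_0=0$. For $T\sim N(0,\beta^2\sigma_{\ell-1}^2)$ and a capped count $z$ with log-intensity $b+T$, define

$$\mu_\ell=Eg(T),\qquad\alpha_\ell=Eg'(T),\qquad\sigma_\ell^2=E(z-\mu_\ell-\alpha_\ell T)^2.$$

Let $G_1,\dots,G_{q-1}\in\mathbb R^{D\times D}$ and $\zeta_1,\dots,\zeta_q\in\mathbb R^D$ have independent $N(0,1/D)$ entries. In each wave, layer $\ell$ has log-intensities $b\mathbf 1+T_\ell$ and capped counts $z_\ell$, where

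$$T_1=0,\qquad\xi_\ell=z_\ell-\mu_\ell\mathbf 1-\alpha_\ell T_\ell,\qquad T_{\ell+1}=\beta G_\ell\xi_\ell.$$

The target has log-intensity $b+\beta v^T\xi_q$, where

$$u_1=\pm e_1,\qquad u_{\ell+1}=G_\ell u_\ell/|G_\ell u_\ell|,\qquad v=u_q+\zeta_q,$$

and $e_1$ is the first coordinate vector. The two signs define two priors.

Each $\xi_\ell$ is affine in $z_1,\dots,z_\ell$, so this is a network of the form (2.1) with lags at most $q$. Given the weights, the waves are independent and identically distributed. If $i$ is the first neuron of layer 1, then

$$\gamma_{c,i;q}=\gamma_*\,v^TG_{q-1}\cdots G_1e_1=\pm\gamma_*\{1+o_P(1)\},\qquad\gamma_*=(-1)^{q-1}\beta^q\alpha_2\cdots\alpha_q,\tag{B.8}$$

because $|G_\ell u_\ell|\to1$ and $\zeta_q^Tu_q\to0$ in probability.

*Step 2: two moment estimates.* Let $\mathcal H_\ell$ be generated by the counts of layers $1,\dots,\ell$ and by $G_j,\zeta_j$ for $j<\ell$. Put $S^\ell_{tt'}=\xi_\ell(t)^T\xi_\ell(t')/D$. The first estimate is

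$$E\big(S^\ell_{tt'}-\sigma_\ell^21\{t=t'\}\big)^2\le K/D.\tag{B.9}$$

This is clear for $\ell=1$. Given $\mathcal H_\ell$, the neurons of layer $\ell+1$ are independent and identically distributed, and the inputs to each are Gaussian with covariance $\beta^2S^\ell$ across waves. The conditional variance of $S^{\ell+1}_{tt'}$ is therefore at most $K(1+S^\ell_{tt}+S^\ell_{t't'})^2/D$.

For the conditional mean we use two facts about centered, jointly Gaussian $T,T'$. The mean $E\phi(T)$ is Lipschitz in $\mathrm{Var}\,T$ with constant $\sup|\phi''|/2$. Also, $|\mathrm{Cov}\{\phi(T),\phi(T')\}|\le\sup|\phi'|^2\,|\mathrm{Cov}(T,T')|$.

The first fact places the conditional mean of $S^{\ell+1}_{tt}$ within $K|S^\ell_{tt}-\sigma_\ell^2|$ of $\sigma_{\ell+1}^2$. For $t\ne t'$, apply both facts to $\phi(x)=g(x)-\mu_{\ell+1}-\alpha_{\ell+1}x$, noting that $|E\phi(T')|\le B$. They bound the conditional mean in absolute value by $K(|S^\ell_{tt'}|+|S^\ell_{tt}-\sigma_\ell^2|)$. Induction proves (B.9).

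For the second estimate, let $x\in\mathbb R^D$ and $y\in\mathbb R$ be $\mathcal H_\ell$-measurable with $|x|^2+y^2=1$. Put $h=G_\ell x+y\zeta_\ell$. We claim that

$$E\{h^T\xi_{\ell+1}(t)\}^2\le K.\tag{B.10}$$

Given $\mathcal H_\ell$, the inner product is a sum of $D$ independent terms, with total variance at most $K(1+S^\ell_{tt})$. Gaussian integration by parts shows that its conditional mean is

$$\beta\,x^T\xi_\ell(t)\,\{Eg'(T)-\alpha_{\ell+1}\},\qquad T\sim N(0,\beta^2S^\ell_{tt}).$$

By the choice of $\alpha_{\ell+1}$, the absolute value of this mean is at most

$$K(DS^\ell_{tt})^{1/2}\min(1,|S^\ell_{tt}-\sigma_\ell^2|)\le K\sqrt D\,|S^\ell_{tt}-\sigma_\ell^2|.$$

So (B.10) follows from (B.9).

*Step 3: the networks lie in the class.* With probability tending to one, $\|G_\ell\|\le3$ and $|v|\le3$. The matrix $W_p$ joins only layers that are $p$ apart, counting the target as layer $q+1$. Hence $\|W_p\|\le3\beta(3B\beta)^{p-1}$, and these norms sum to at most $\rho$ for small $\beta$.

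Let $\bar\xi_\ell$ be the mean of $\xi_\ell(t)$ given the matrices $G_j$. It depends only on $G_1,\dots,G_{\ell-1}$. By (B.9), $E|\bar\xi_\ell|^2=D\,ES^\ell_{12}\le K\sqrt D$. The coordinates of $G_\ell\bar\xi_\ell$ are conditionally $N(0,|\bar\xi_\ell|^2/D)$, so their maximum absolute value is $o_P(1)$. Also $\zeta_q^T\bar\xi_q=o_P(1)$. Jensen's inequality and (B.10) give $E\{(G_{q-1}u_{q-1})^T\bar\xi_q\}^2\le K$.

Thus all mean log-intensities are within $1$ of $b$, except with probability $K\beta^2+o(1)$. Fix $\beta$ so small that each prior gives $\mathcal N_C(\rho,b)$ probability at least $0.9$ for large $C$.

*Step 4: projections.* Let $\Xi_\ell$ be the $D\times n'$ matrix with columns $\xi_\ell(t)$, and let $P_\ell$ be the orthogonal projection onto its range. We show that, with probability tending to one,

$$\lambda_{\min}(\Xi_\ell^T\Xi_\ell)\ge\kappa D.\tag{B.11}$$

By (B.9) and $n'/D\to0$, all the $S^\ell_{tt}$ are at most $K$ with probability tending to one. Gaussian tails and Hoeffding's inequality then give two more events of probability tending to one. All inputs are at most $K\sqrt{\log D}$ in absolute value. Also, in every layer and wave, the variances of the capped counts given their inputs sum to at least $2\kappa D$.

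Condition on such inputs to layer $\ell$. The entries of $\Xi_\ell$ are then independent, each row has squared length at most $Kn'\log D$, and $E\,\Xi_\ell^T\Xi_\ell\succeq2\kappa DI$.

The matrix Chernoff bound (Tropp 2012, Theorem 1.1) concerns a sum of independent positive semidefinite $n'\times n'$ matrices of norm at most $L$. If the mean of the sum is at least $\mu I$, its smallest eigenvalue is below $\mu/2$ with probability at most $n'e^{-\mu/(8L)}$. Since $D/n'$ grows polynomially in $C$, this proves (B.11).

Put $\theta=(n'/D)^{1/2}$. On the event (B.11), $|P_\ell h|^2\le|\Xi_\ell^Th|^2/(\kappa D)$ for every $h$. Hence $|P_1e_1|=O_P(\theta)$. By (B.10), for any $\mathcal H_\ell$-measurable $(x,y)$ and $h=G_\ell x+y\zeta_\ell$,

$$|h|=(|x|^2+y^2)^{1/2}\{1+o_P(1)\},\qquad|P_{\ell+1}h|=(|x|^2+y^2)^{1/2}O_P(\theta).\tag{B.12}$$

*Step 5: coupling the priors.* The counts and the vectors $\xi$ of the layers after $\ell$ depend on $G_\ell$ only through $G_\ell P_\ell$. Given $\mathcal H_\ell$, the vector $G_\ell(I-P_\ell)u_\ell$ is an isotropic Gaussian vector independent of $G_\ell P_\ell$. Therefore the joint law of the layer counts, $\Xi_q$ and $u_q$ is unchanged if we use the recursion

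$$u_{\ell+1}=h_\ell/|h_\ell|,\qquad h_\ell=G_\ell P_\ell u_\ell+(1-|P_\ell u_\ell|^2)^{1/2}\zeta_\ell.$$

Run it from $u_1=e_1$ and from $u_1'=-e_1$, with the same $G_\ell$, $\zeta_\ell$ and layer counts. We claim that

$$|P_\ell u_\ell|+|P_\ell u'_\ell|=O_P(\theta),\qquad|P_\ell(u_\ell-u'_\ell)|=O_P(\theta^\ell).\tag{B.13}$$

Step 4 gives this for $\ell=1$. Assume it for $\ell$. The function $(1-x^2)^{1/2}$ is $1$-Lipschitz on $[0,1/2]$, so $h_\ell-h'_\ell=G_\ell x+y\zeta_\ell$ with $|x|+|y|=O_P(\theta^\ell)$. By (B.12),

$$|h_\ell-h'_\ell|=O_P(\theta^\ell),\qquad|P_{\ell+1}(h_\ell-h'_\ell)|=O_P(\theta^{\ell+1}).$$

Also by (B.12), $|h_\ell|$ and $|h'_\ell|$ tend to one in probability, and $|P_{\ell+1}h_\ell|+|P_{\ell+1}h'_\ell|=O_P(\theta)$. The identity

$$P_{\ell+1}(u_{\ell+1}-u'_{\ell+1})=\frac{P_{\ell+1}(h_\ell-h'_\ell)}{|h_\ell|}+P_{\ell+1}h'_\ell\Big(\frac1{|h_\ell|}-\frac1{|h'_\ell|}\Big)$$

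completes the induction.

The counts of the target depend on $v$ only through $P_qv=P_qu_q+P_q\zeta_q$. Condition on all the variables in the recursion, which do not involve $\zeta_q$. The two laws of $P_qv$ are then Gaussian with common covariance $P_q/D$. The total variation distance between the two laws of the data is thus at most

$$E\min\{1,\sqrt D\,|P_q(u_q-u'_q)|\}.$$

This tends to zero by (B.13), because $D\theta^{2q}=(n')^q/D^{q-1}\to0$.

Take $\epsilon_0\le|\gamma_*|/2$. By (B.8), an estimate that is accurate to $\epsilon_0$ identifies the prior through its sign, apart from an event of vanishing probability. Every test errs with average probability at least $1/2-o(1)$. By Step 3, every estimator therefore fails with probability at least $0.4-o(1)$ somewhere in the class.

*Case 3.* Keep only layer 1, now with $D=C-2$, and let $\zeta\sim N(0,I/D)$. In wave $t$, neuron $i$ has log-intensity $b+T(t)$ in bin $t+2$, where $T(t)=\beta\zeta^T\xi_1(t)$. For $T\sim N(0,\beta^2\sigma_1^2)$, define $x_0$ and $x_1$ by

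$$g(x_0)=\frac{E[g(T)\{1-g(T)\}]}{E\{1-g(T)\}},\qquad g(x_1)=\frac{E\{g(T)^2\}}{Eg(T)}.$$

Then $x_1>x_0$, and both tend to zero with $\beta$.

Under the first prior, neuron $c$ has log-intensity $b+T(t)$ in bin $t+3$, so $\gamma_{c,i;1}=0$. Under the second, it has log-intensity $b+x_0+(x_1-x_0)Z_i(t+2)$. For small $\beta$, both networks lie in the class with probability tending to one.

Given layer 1, the vector $(T(t))_t$ has law $N(0,\beta^2S^1)$. By (B.9), the Frobenius norm of $S^1-\sigma_1^2I$ is $O_P(n/\sqrt D)=o_P(1)$. By Pinsker's inequality, we may replace the $T(t)$ by independent copies of $T$, independent of layer 1, at a vanishing cost in total variation. After this replacement, the indicators have the same joint law under both priors, by the choice of $x_0$ and $x_1$. The claim follows for $\epsilon_0<(x_1-x_0)/2$. ∎
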